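# MINIMAX ERROR PROBABILITIES AND THRESHOLDS FOR SEMIPARAMETRIC VARIABLE LABELING OF MULTI-OUTPUT TIME-VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variables of a multi-output time-varying coefficient model can be labeled consistently as irrelevant, time-constant, or time-varying. We determine how small the probability of a wrong label can be made. We assume a fixed number of variables, coefficients with an integer number $s\ge1$ of square integrable derivatives, a nonsingular design with Lipschitz second moments, and $L^2$ functional dependence measures with tail sums of order $m^{-\alpha}$, where $\alpha\ge0$. Let $\gamma_0$ and $\gamma_1$ be small lower bounds on the constant and the varying signals that exceed the detection thresholds by a power of $n$. For a bounded number of outputs, the minimax probability of mislabeling has the exact order $n^{-1-2\alpha}\{\gamma_0^{-2}+\gamma_1^{-2-(1+2\alpha)/s}\}$. For a growing number of outputs, we find the minimax probability up to a factor $n^{o(1)}$, provided that $\alpha<s$ or that the effective number of outputs is $O(n^\varrho)$ with $\varrho<2s-3/2$. Under the same proviso, we obtain the order of the thresholds themselves. The results extend to nested polynomial labels of degree less than $s$.

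**Key words and phrases:** Functional dependence measure, heavy tails, minimax risk, nonstationary time series, time-varying coefficient model, variable selection.

## 1. Introduction

In a time series regression, the effect of a variable may be absent, stable, or changing over time. Sorting the variables into these categories is a natural first step toward a parsimonious model, and the problem has received considerable attention; see, for example, Hu and Xia (2012), Li, Ke and Zhang (2015), and Lu et al. (2026) for varying coefficient and longitudinal models, and Zhang (2015) and Chan, Gao and Palma (2022) for time series. Minimax estimation rates were studied by Klopp and Pensky (2015).

Our starting point is the work of Zhang, Wang and Shao (2023), who introduced a stratified penalty for multi-output models with nonstationary and serially dependent observations. They require only two moments of the products of the regressors and the errors, together with summable dependence measures. Their Theorems 2 and 3 give estimation and labeling consistency for a fixed coefficient function and a fixed number of outputs. These theorems give no rate for the probability of a wrong label, and they do not determine how weak a signal may be.

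Partial information on the second question comes from the testing literature. In white noise, a function of smoothness $s$ can be detected at the rate $n^{-2s/(4s+1)}$ (Ingster and Suslina (2003)). Marteau and Sapatinas (2017) showed that weak assumptions on the noise in a sequence model slow this to the estimation rate. Liu, Gao and Samworth (2021) quantified the effect of an unknown temporal covariance on detecting a change in a high-dimensional Gaussian mean. For single-output regression, the test of Zhang and Wu (2012) detects local alternatives of a fixed shape at the rate $n^{-1/2}b_n^{-1/4}$, which exceeds $n^{-5/11}$ for the permitted bandwidths $b_n$. It requires four moments of the above products and a dependence exponent greater than one. On the first question, polynomial tail bounds for dependent sums are available (Liu, Xiao and Wu (2013)), but we know of no result on the smallest error probability that a labeling rule can achieve.

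The purpose of this study is to answer both questions for a fixed number of variables, without strengthening the moment conditions on those products. In Section 2, we show that thresholding a single least squares estimate gains nothing, in the worst case, from weak dependence or from additional outputs. In Section 3.1, we keep the strata of Zhang, Wang and Shao (2023) but replace their estimator by a vote among clipped cross-products. Section 3.2 gives a finite-sample error bound and lower bounds for all rules. Together, they determine the thresholds and the minimax error probability in the ranges stated in Theorem 3. They also cover the nested polynomial labels that those authors left for future work. Section 4 discusses implementation, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Thresholding a Single Estimate: The Usual Rule and its Limits

The difficulty is already visible in the model
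$$y_i=\beta+e_i\in\mathbb R^d,\qquad i=1,\dots,n,\tag{2.1}$$
where either $\beta=0$ or $|\beta|\ge\gamma$. Least squares with a LASSO penalty on the Euclidean norm $|\beta|$ returns a nonzero estimate exactly when the sample mean satisfies $|\bar y|>\lambda$, for a tuning parameter $\lambda$. The following elementary observation uses the standard example of a rare large error.

**Proposition 1.** *For any $\lambda\ge0$ and $\gamma>0$, there is a model (2.1) with independent and identically distributed (i.i.d.) centered errors, whose covariance matrix is at most $d^{-1}I_d$, under which this rule errs with probability at least $e^{-1}\min\{1,(n\gamma^2)^{-1}\}$.*

Thus, the rule cannot detect signals below $n^{-1/2}$, however many uncorrelated outputs there are. For a signal of fixed size, its worst-case error probability is at least of order $1/n$. Both limits can be passed, by amounts that depend on the serial dependence.

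## 3. Clipped Cross-Products: A Remedy

### 3.1. Methodology

Consider the model
$$y_i=B(t_i)^\top x_i+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{3.1}$$
where $x_i\in\mathbb R^p$, $y_i\in\mathbb R^d$, and $\beta_k^\top$ is the $k$th row of $B$. The number $p$ is fixed, whereas $d$, $B$, and the law of the data may depend on $n$. We write $|\cdot|$ for the Euclidean norm, the Frobenius norm, and the norm of $\mathcal H=L^2([0,1];\mathbb R^d)$. For a random element $X$, we put $\|X\|=(E|X|^2)^{1/2}$.

Fix integers $0\le Q<s$. For $q\le Q$, let $\Pi_q$ project $\mathcal H$ onto the $\mathbb R^d$-multiples of the Legendre polynomial of degree $q$ on $[0,1]$, and let $\Pi_{Q+1}=\mathrm{Id}-\sum_{q\le Q}\Pi_q$. The label of the $k$th variable is
$$\ell_k=\max\{q:\Pi_q\beta_k\ne0\},\qquad\max\emptyset=-1.$$
When $Q=0$, the labels $-1$, $0$, and $1$ mean irrelevant, time-constant, and time-varying. Given $\gamma_0,\dots,\gamma_{Q+1}\in(0,1]$, we aim to recover all labels when
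$$|\Pi_{\ell_k}\beta_k|\ge\gamma_{\ell_k}\quad\text{for every }k\text{ with }\ell_k\ge0.\tag{3.2}$$

The method uses an integer $K\ge1$, a constant $A\ge1$, and radii $\tau_q\ge\gamma_q$. Set
$$J_q=1,\quad N_q=4K\big\lceil\min\{A\gamma_q^{-1/s},(n/\gamma_q)^{1/(s+3)}\}\big\rceil\quad(q\le Q),$$
$$J_{Q+1}=\lceil A\gamma_{Q+1}^{-1/s}\rceil,\quad N_{Q+1}=4KJ_{Q+1}.$$
For each variable $k$ and stratum $q$, proceed as follows. All intervals are open on the left and closed on the right.

1. Divide $(0,1]$ into $N_q$ equal *cells*. On each cell, fit (3.1) by least squares with $B$ a matrix polynomial of degree less than $s$, taking the solution of minimum norm if necessary. Denote the $k$th row of the resulting piecewise polynomial by $\tilde\beta_k$.

2. Divide $(0,1]$ into $J_q$ equal *groups*, and each group into $4K$ equal *pieces*. For $a=1,\dots,2K$, let $\mathcal P_af$ equal, on each group, the polynomial of degree less than $s$ that best approximates $f$ in $L^2$ on piece $2a$ of that group. Put $X^{(a)}=\Pi_q\mathcal P_a\tilde\beta_k$.

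3. Let $f_j$ denote $f$ multiplied by the indicator of group $j$, and define the clipping operator by $(\mathcal Cf)_j=\tau_qf_j/\max(\tau_q,|f_j|)$. Compute
$$T_a=\langle\mathcal CX^{(2a-1)},\mathcal CX^{(2a)}\rangle,\qquad a=1,\dots,K.$$
Declare stratum $q$ active if more than half of the $T_a$ exceed $\gamma_q^2/2$.

The estimated label $\hat\ell_k$ is the largest active stratum, or $-1$ if there is none. The coefficient is estimated by $\hat\beta_k=\sum_{q=0}^{\hat\ell_k}\Pi_q\tilde\beta_k$, where $\tilde\beta_k$ is now computed with $\lceil n^{1/(2s+1)}\rceil$ cells.

The separate ingredients are known. Cross-products remove the variance bias of a squared norm; see Chen and Qin (2010), Kim and Ramdas (2024), and, with gaps in time, Wang and Shao (2020). The vote is the median-of-means device (Lugosi and Mendelson (2019)), and averaging local fits to estimate a constant follows Zhang and Wu (2012). Here, the clipping has a specific role: it prevents a large error in one piece from amplifying the dependence that remains between pieces.

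### 3.2. Theoretical properties

Let $(\epsilon_l)_{l\in\mathbb Z}$ be i.i.d., and suppose that $(x_i,e_i)$ is a measurable function, which may depend on $i$, of $\mathcal F_i=(\dots,\epsilon_{i-1},\epsilon_i)$. For a square integrable array $W=(W_i)$ of this form, let $W_i^{\{l\}}$ be $W_i$ with $\epsilon_l$ replaced by an independent copy. Following Wu (2005), put
$$\delta_l(W)=\max_{i\le n}\|W_i-W_i^{\{i-l\}}\|,\qquad\Delta_m(W)=\sum_{l\ge m}\delta_l(W).$$
Write $u_i=x_ie_i^\top$ and $M_i=E(x_ix_i^\top)$. For constants $C_0\ge1$ and $\alpha\ge0$, and an integer $r=r_n\in[1,d]$, we use the following conditions.

(C1) $B^{(s-1)}$ is absolutely continuous, and $\int_0^1|B^{(s)}(t)|^2dt\le C_0^2$.

(C2) The arrays $xx^\top$ and $u$ are square integrable, $Eu_i=0$, and both $\Delta_m(xx^\top)$ and $\Delta_m(u)$ are at most $C_0(1+m)^{-\alpha}$ for all $m\ge0$.

(C3) $\sum_{l\ge0}\sup_{a\in\mathbb R^d,|a|=1}\delta_l(ua)\le C_0r^{-1/2}$.

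(C4) The eigenvalues of $M_i$ lie in $[C_0^{-1},C_0]$, and $|M_i-M_j|\le C_0|i-j|/n$.

(C5) Either $\alpha<s$, or $r=O(n^\varrho)$ for some $\varrho<2s-3/2$.

Condition (C2) with $\alpha=0$ asks only for summable dependence measures. Condition (C3) defines an effective number of outputs, and it follows from (C2) when $r=1$. One can take $r=d$ when the errors are independent of the design and consist of $d$ independent copies of a short-range dependent series, scaled by $d^{-1/2}$. With this scaling, squared norms are averages over the outputs. The law of the errors need not vary smoothly in time. Condition (C5) always holds when $d$ is bounded.

Let $\mathcal R_n$ be the infimum, over all labeling rules, of the largest probability of mislabeling at least one variable under (C1)–(C4) and (3.2). We assume that this class of models is nonempty. Define
$$m_q=n,\qquad\rho_q=(nr^{1/2})^{-1/2}+n^{-(1+\alpha)/2}\qquad(q\le Q),$$
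$$m_{Q+1}=n\gamma_{Q+1}^{1/s},\qquad\rho_{Q+1}=(nr^{1/2})^{-2s/(4s+1)}+n^{-s(1+\alpha)/(2s+1+\alpha)},$$
and
$$\pi_q=\frac{\gamma_q^2+n^{-1}}{m_q^{1+2\alpha}\gamma_q^4},\qquad\vartheta_q=(n\tau_q^2)^{-1/2}+(nm_qr\gamma_q^4)^{-1/4}+\frac{N_q^2}n.$$
Theorem 1 bounds the error probability of the proposed method, and Theorem 2 bounds that of every method from below.

**Theorem 1.** *Assume (C1)–(C4) and (3.2). There is $A_0=A_0(p,s,\alpha,C_0,K)$ such that, for $A\ge A_0$, the following holds with a constant $C=C(p,s,\alpha,C_0,K,A)$. If $m_{Q+1}^{1+\alpha}\gamma_{Q+1}^2\ge C$, then*
$$\mathrm{pr}(\hat\ell_k\ne\ell_k\text{ for some }k)\le C\sum_{q=0}^{Q+1}\Big(\frac{\tau_q^2}{m_q^{1+2\alpha}\gamma_q^4}+\vartheta_q^{K/2}\Big).$$

**Theorem 2.** *There is $c_*=c_*(p,s,\alpha,C_0)>0$ such that, for all large $n$ and every $q$,*

*(i) if $\gamma_q\le c_*\rho_q$, then $\mathcal R_n\ge c_*$;*

*(ii) if $\rho_q\le\gamma_q\le c_*$, then $\mathcal R_n\ge c_*\pi_q$.*

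*Both bounds remain valid when the design is any given process allowed by (C2) and (C4), and the errors have mean zero given the whole design.*

The errors in the proof of Theorem 2 are jointly stationary with the design whenever the design is stationary. Hence the lower bounds are not caused by nonstationarity. The two theorems combine to give our main result.

**Theorem 3.** *Consider the class defined by (C1)–(C4) and (3.2). Assume (C5) and $\max_q\gamma_q\le c_*$.*

*(i) If $\gamma_q/\rho_q\to\infty$ for every $q$, then $\mathcal R_n\to0$. Moreover, uniformly over the class, $|\hat\beta_k-\beta_k|$ is $O_p(n^{-s/(2s+1)})$ if $\ell_k=Q+1$, and $O_p(n^{-1/2})$ otherwise. If $\gamma_q/\rho_q\to0$ for some $q$, then $\liminf\mathcal R_n>0$.*

*(ii) If $\gamma_q\ge n^\varepsilon\rho_q$ for every $q$ and some fixed $\varepsilon>0$, then*
$$\mathcal R_n=n^{o(1)}\sum_{q=0}^{Q+1}\pi_q.$$

*(iii) If, in addition to the assumption of (ii), $r$ is bounded or $\min_q\gamma_q\ge n^{\varepsilon-1/2}$, then*
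$$\mathcal R_n\asymp n^{-1-2\alpha}\Big\{\sum_{q=0}^Q\gamma_q^{-2}+\gamma_{Q+1}^{-2-(1+2\alpha)/s}\Big\}.$$

*The upper bounds are achieved by the method of Section 3.1, tuned as in Section 4.*

For small signals of fixed size, the best possible error probability is therefore of order $n^{-1-2\alpha}$. For $s=3$ and bounded $d$, the threshold for time variation is $n^{-3/7}$ when $\alpha=0$, and it equals the white noise rate $n^{-6/13}$ exactly when $\alpha\ge1/11$. Under (C5), additional outputs lower the threshold for a constant until $r\asymp n^{2\alpha}$, and not beyond.

Zhang, Wang and Shao (2023) use a slightly different formulation, in which $d$ is fixed, $B\in\mathcal C^3[0,1]$, and $E(e_i\mid x_i)=0$. The variables $x_i$ and $e_i$ are uniformly within $O(1/n)$ in $L^2$ of $G(t_i,\mathcal F_i)$ and $H(t_i,\mathcal F_i)$. The processes $G$ and $GH^\top$ are Lipschitz in $t$ in $L^2$, and have summable dependence measures in $L^4$ and $L^2$, respectively. Finally, $E(GG^\top)$ is uniformly positive definite.

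**Corollary 1.** *Assume these conditions and $\sup_t\|H(t,\mathcal F_0)\|<\infty$, which is automatic when there is an intercept. Allow $B$ to depend on $n$, subject to (3.2) and $\int|B'''|^2=O(1)$. Take $s=3$, $Q=0$, $K=1$, $\tau_q=\gamma_q$, and $A$ large enough. If $n^{1/2}\gamma_0\to\infty$ and $n^{3/7}\gamma_1\to\infty$, then all labels are correct with probability tending to one. The estimation error is $O_p(n^{-3/7})$ for time-varying coefficients and $O_p(n^{-1/2})$ for the others.*

For a fixed $B$, condition (3.2) eventually holds whenever $\gamma_0,\gamma_1\to0$. Corollary 1 thus gives the labeling conclusion of their Theorem 3 for the new estimator, and extends it to shrinking signals. It also improves on $n^{-2/5}$, the best rate for estimating $B$ in their Theorem 2.

## 4. Implementation

The method needs only least squares fits of fixed dimension, projections, and inner products. No long-run covariance matrix is estimated, and the tuning does not involve the true labels. The parts of Theorem 3 use the following choices.

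- For (i), take $K=1$ and $\tau_q^2=\gamma_q^2+\gamma_q/(n\rho_q)$.
- For (ii), take $\tau_q^2=\gamma_q^2+n^{\eta-1}$ with any fixed $\eta>0$, and a large fixed $K$. The error probability is then $O(n^\eta\sum_q\pi_q)$.
- For (iii), take $\tau_q=\gamma_q$ and a large fixed $K$.

In the last two cases, the method does not use $r$. Its constants grow with $K$, because a fit on one piece is extrapolated to a whole group. We have not studied its numerical performance.

## 5. Conclusion

Under weak moment conditions, serial dependence limits labeling in two ways. Persistent weak correlation can imitate a small signal, which raises the thresholds. Rare episodes of stronger correlation can imitate a larger signal, which determines the error probability above the thresholds.

Our results take $p$ as fixed, and $s$ and $C_0$ as known. We do not determine the error probability within a factor $n^{o(1)}$ of the thresholds, remove the factor $n^{o(1)}$ in Theorem 3(ii), or claim optimality when (C5) fails.

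## Supplementary Material

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$, $d$, $r$, $\gamma_q$, or $\tau_q$. The letter $c$ denotes small positive constants of the same kind.

### S1. Proof of Proposition 1

If $\lambda\ge\gamma$, take $e_i=0$ and $|\beta|=\gamma$. Otherwise, take $\beta=0$ and $\nu=\min\{n^{-1},(n\gamma)^{-2}\}$. Let $e_i$ be zero with probability $1-\nu$, and otherwise $n\gamma$ times a uniformly chosen signed coordinate vector. With probability at least $n\nu/e$, exactly one error is nonzero, and then $|\bar y|=\gamma>\lambda$. ∎

### S2. Preliminary bounds

Let $F$ be a square integrable function of countably many independent variables, with values in a separable Hilbert space. Let $F^{\mathcal L}$ be obtained by resampling the variables indexed by $\mathcal L$. The Efron–Stein inequality (Efron and Stein (1981); Steele (1986)), applied coordinatewise and conditionally on the other variables, states that
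$$\|F-F^{\mathcal L}\|^2\le\sum_{l\in\mathcal L}\|F-F^{\{l\}}\|^2.\tag{S.1}$$

**Lemma 1.** *Suppose that $|F(W)-F(W')|\le\sum_ic_i|W_i-W_i'|$, and that $\mathcal L$ does not meet $(i-g,i]$ whenever $c_i\ne0$. Then*
$$\|F-F^{\mathcal L}\|\le\Delta_g(W)\Big(\sum_ic_i^2\Big)^{1/2},\qquad\|F-EF\|\le\Delta_0(W)\Big(\sum_ic_i^2\Big)^{1/2}.$$

*Proof.* The right side of (S.1) is at most $\sum_l\{\sum_{i\ge l+g}c_i\delta_{i-l}(W)\}^2$. Young's convolution inequality gives the first bound. For the second, take $g=0$ and $\mathcal L=\mathbb Z$. ∎

From now on, $W_i=(x_ix_i^\top-M_i,u_i)$. We next expand the fit on $N$ cells, where $N^2\le n$ and $n$ is large.

On a cell $I$, let $\phi_i\in\mathbb R^s$ be the vector of orthonormal polynomials on $[0,1]$ of degree less than $s$, evaluated at the relative position of $t_i$ in $I$. Write $\mathrm{av}_I=(N/n)\sum_{t_i\in I}$. Since $\mathrm{av}_I\,\phi_i\phi_i^\top=I_s+O(N/n)$, the matrix $\Gamma_I=\mathrm{av}_I\,M_i\otimes\phi_i\phi_i^\top$ has its eigenvalues in $[(2C_0)^{-1},2C_0]$.

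Let $B_I$ be the unweighted least squares fit of degree less than $s$ to the values $B(t_i)$, $t_i\in I$. This fit is bounded in the supremum norm and reproduces polynomials. By Taylor's formula,
$$\omega_I:=\sup_I|B-B_I|\lesssim N^{1/2-s}\Big(\int_I|B^{(s)}|^2\Big)^{1/2},\qquad\omega_I\lesssim1,\qquad\frac1N\sum_I\omega_I^2\lesssim N^{-2s}.$$
Define $V_I=(G_I,U_I,H_I)$ by
$$G_I=\mathrm{av}_I(x_ix_i^\top-M_i)\otimes\phi_i\phi_i^\top,\qquad U_I=\mathrm{av}_I\,u_i\otimes\phi_i,$$
$$H_I=\omega_I^{-1}\mathrm{av}_I\{(x_ix_i^\top-M_i)(B-B_I)(t_i)\}\otimes\phi_i,$$
with $H_I=0$ if $\omega_I=0$. Put $\bar H_I=\mathrm{av}_I\{M_i(B-B_I)(t_i)\}\otimes\phi_i$. The normal equations for $B_I$ and (C4) give $|\bar H_I|\lesssim\omega_I/N$.

The statistic $V_I$ is centered and linear in $W$, with coefficients $O(N/n)$. Hence Lemma 1 gives
$$\|V_I\|\lesssim(N/n)^{1/2},\qquad\|U_Ia\|\lesssim|a|\{N/(nr)\}^{1/2}\quad(a\in\mathbb R^d).\tag{S.2}$$

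Let $c_0=(4C_0)^{-1}$. If $|V_I|\le c_0$, the fitted polynomial minus $B_I$ has the coefficient matrix
$$(\Gamma_I+G_I)^{-1}(U_I+\omega_IH_I+\bar H_I).$$
Let $\Theta_I$ be this expression evaluated at $\kappa_IV_I$, where $\kappa_I=\min(1,c_0/|V_I|)$. Then $\Theta_I$ is a bounded and globally Lipschitz function of $V_I$. With $F_I=\kappa_I(\Gamma_I+\kappa_IG_I)^{-1}-\Gamma_I^{-1}$, we have $\Theta_I=\Theta_I^Z+\Theta_I^R$, where
$$\Theta_I^Z=(\Gamma_I^{-1}+F_I)U_I,\qquad\Theta_I^R=(\Gamma_I^{-1}+F_I)\omega_IH_I+O(\omega_I/N),\qquad|\Theta_I^R|\lesssim\omega_I.$$
Since $|F_I|\lesssim\min(1,|V_I|)$, the Cauchy–Schwarz inequality and (S.2) give
$$E(|F_I||V_I|)\lesssim N/n,\qquad E(|F_I||U_Ia|)\lesssim|a|N/(nr^{1/2}).\tag{S.3}$$
The second bound shows that the bias caused by dependence between the design and the errors also shrinks with $r$.

**Lemma 2.** *Let $\mathcal A$ be a deterministic linear operator on $\mathcal H$ with $|\mathcal Af|\lesssim\int_{\mathcal I}|f(t)|dt$, where $\mathcal I$ is a union of cells. Let $Z$ and $R$ be the images under $\mathcal A$ of the $k$th rows of the piecewise polynomials with coefficients $\Theta_I^Z$ and $\Theta_I^R$. Then, for deterministic $h\in\mathcal H$,*
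$$E|Z|\lesssim n^{-1/2},\quad E|\langle h,Z\rangle|\lesssim|h|(nr)^{-1/2},\quad|R|\lesssim N^{-s},\quad E|R|\lesssim N^{-s-1}.$$
*Moreover, $Z+R$ satisfies the Lipschitz condition of Lemma 1 with $c_i\lesssim n^{-1}1(t_i\in\mathcal I)$.*

*Proof.* We have $Z=N^{-1}\sum_{I\subset\mathcal I}\mathcal A_I\Theta_I^Z$, and likewise for $R$, with uniformly bounded linear maps $\mathcal A_I$. This gives the third bound and the last assertion.

The terms containing $F_I$ contribute $O(N/n)$, $O\{|h|N/(nr^{1/2})\}$, and $O(N^{1-s}/n)$ to the three expectations, by (S.3). These are small enough because $N^2\le n$. The terms $O(\omega_I/N)$ contribute $O(N^{-s-1})$ to $R$.

The remaining terms are centered and linear in $W$. By Lemma 1, their $L^2$ norms are $O(n^{-1/2})$ in $Z$ and $O(n^{-1/2}N^{-s})$ in $R$. Finally, the linear part of $\langle h,Z\rangle$ is $\sum_i\mathrm{tr}(h_i^\top u_i)$ with $|h_i|\lesssim|h|/n$. By (C3), the scalar array $\mathrm{tr}(h_i^\top u_i)/|h_i|$ has $\Delta_0\lesssim r^{-1/2}$, and Lemma 1 applies again. ∎

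### S3. Proof of Theorem 1

Fix $k$ and $q\ge\max(\ell_k,0)$, and drop the subscript $q$ from the scalar parameters. It suffices to bound the probability of a wrong decision for each such pair. We may assume that $\vartheta$ is smaller than any given constant, since the bound is otherwise trivial. In particular, $n$ is large, $N^2\le n$, and $n\tau^2\ge1$. Note that $m\asymp n/J$ and $(nr\gamma^2)^{-1/2}\le\vartheta$.

Put
$$f=\Pi_q\beta_k,\qquad\bar f=\mathcal Cf,\qquad\mu=|\bar f|+\gamma.$$
Either $f=0$, or $|f|\ge\gamma$ and therefore $|\bar f|\ge\min(|f|,\tau)\ge\gamma$. In both cases, vote $a$ is correct if
$$\big|T_a-|\bar f|^2\big|\le\mu^2/20.\tag{S.4}$$

The operator $\mathcal C$ is a contraction on each group. The weight $w(z)=\tau/\max(\tau,|z|)$ satisfies
$$|w(z+z')-w(z)|\le w(z)|z'|/\tau.\tag{S.5}$$

*Step 1: Coupling.* For each even piece, recompute its observations as follows. Keep the innovations whose times lie in that piece or in the preceding odd piece, and replace all others using a fresh independent sequence. The resulting samples are independent across pieces, and each has its original law. Denote their cell statistics by $V_I^*$. Lemma 1 with $g=\lfloor n/(4KJ)\rfloor\asymp m$ gives
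$$\|V_I-V_I^*\|\lesssim m^{-\alpha}(N/n)^{1/2}.\tag{S.6}$$

Let $\bar X^{(a)}$ and $\bar T_a$ be computed from the coefficients $\Theta_I(V_I)$, and let $X^{*(a)}$ and $T_a^*$ be computed from $\Theta_I(V_I^*)$. The $2K$ starred copies are independent.

*Step 2: One starred copy.* We show that each starred copy has a decomposition $\mathcal CX^*=\bar f+\Lambda+\Xi$ such that, for deterministic $h\in\mathcal H$,
$$\mathrm{pr}(|\Lambda|>\mu/200)\lesssim\vartheta,\qquad E|\Xi|\lesssim m^{-1/2},\qquad E|\langle h,\Xi\rangle|\lesssim|h|(nr)^{-1/2}.\tag{S.7}$$

Suppose first that $q\le Q$. Then $\beta_k$ is a polynomial of degree less than $s$, which the fits $B_I$ and the operators $\mathcal P_a$ reproduce. Hence $X^*=f+Z+R$, with $Z$ and $R$ distributed as in Lemma 2.

If $N\ge A\gamma^{-1/s}$, then $|R|\le\gamma/400$ for $A_0$ large enough. Otherwise, $N^{s+3}\ge n/\gamma$, and
$$\mathrm{pr}(|R|>\gamma/400)\lesssim N^{-s-1}/\gamma\le N^2/n.$$
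Take $\Xi=w(f+Z)Z$. By (S.5), $|\Lambda|\le|R|+|\bar f||Z|/\tau$, and (S.7) follows from Lemma 2.

Now let $q=Q+1$, so that every piece is a cell. Let $Z$ be the extension to the groups of the $k$th rows of the polynomials with coefficients $\Theta_I^Z(V_I^*)$. Put $\Pi=\sum_{q'\le Q}\Pi_{q'}$ and $P=\Pi Z$. Then
$$X^*=f+Z-P+R,\qquad|R|\le CJ^{-s}\le\gamma/1000.$$
Here $R$ collects the terms $\Theta_I^R$ and the polynomial approximation errors. The constant $C$ does not depend on $A$, so the last inequality holds for $A_0$ large enough.

The restrictions $Z_j$ to the groups are independent. By (S.2), (S.3), and $N^2\le n$,
$$\|Z_j\|\lesssim n^{-1/2},\qquad\|\langle h,Z_j\rangle\|\lesssim|h_j|(nr)^{-1/2},\qquad|EZ_j|\lesssim(Jnr)^{-1/2}.\tag{S.8}$$
It follows that $\|\langle h,Z\rangle\|\lesssim|h|(nr)^{-1/2}$. Because $\Pi$ has a bounded kernel, $|\Pi h_j|\lesssim J^{-1/2}|h_j|$. With $\bar z=J^{-1}\sum_j|Z_j|$, we obtain
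$$\|P\|\lesssim n^{-1/2},\qquad\|\langle h_j,P\rangle\|\lesssim|h_j|(Jnr)^{-1/2},\qquad|P_j|\lesssim\min(J^{-1/2}|P|,\bar z).\tag{S.9}$$

Let $w$ and $w'$ act on group $j$ as multiplication by $w_j=w(f_j+Z_j-P_j)$ and $w_j'=w(f_j+Z_j)$. Define
$$\Xi=\{w'Z-E(w'Z)\}+(w-w')Z\,1(|P|\le\tau)-wP.$$
Then $E|\Xi|\lesssim(J/n)^{1/2}$. For the last bound in (S.7), the first term of $\Xi$ is a sum of independent centered terms, and (S.8) applies. On $\{|P|\le\tau\}$, we have $|w_j-w_j'|\lesssim J^{-1/2}$. Hence each of the other two terms contributes at most
$$C\sum_j|h_j|(Jnr)^{-1/2}\le C|h|(nr)^{-1/2}.$$

The event $\{|P|\le\tau\}$ fails with probability $O\{(n\tau^2)^{-1}\}$, and on it
$$|\Lambda|\le|R|+|wf-\bar f|+|E(w'Z)|.$$
By (S.5),
$$\|wf-\bar f\|^2\le\tau^{-2}\sum_j|\bar f_j|^2\|Z_j-P_j\|^2\lesssim\mu^2/(n\tau^2).$$
Also, $|w_j'-w(f_j)|\le|Z_j|/\tau$. Testing against a unit vector and using (S.8), we get
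$$|E(w_j'Z_j)|\lesssim(Jnr)^{-1/2}+(n\tau^2)^{-1/2}(nr)^{-1/2}.$$
Thus $|E(w'Z)|^2\lesssim(nr)^{-1}+(nmr\tau^2)^{-1}\lesssim\vartheta^2\gamma^2$. Since $\vartheta$ is small, this proves (S.7).

*Step 3: Independent votes.* Expand $T_a^*$ using (S.7) for its two copies. When both $|\Lambda|$ are at most $\mu/200$, the terms without $\Xi$ differ from $|\bar f|^2$ by at most $\mu^2/80$. By independence, the other terms, restricted to this event, have absolute expectation
$$O\{\mu(nr)^{-1/2}+(nmr)^{-1/2}\}=O(\vartheta\mu^2).$$

Let $\mathcal G_a$ be the event on which the following hold:

- $|T_a^*-|\bar f|^2|\le\mu^2/40$;
- $|V_I^*|\le c_0/2$ for all cells used by vote $a$;
- if $q=Q+1$, both copies satisfy $\bar z\le E\bar z+\tau J^{-1/2}$.

Markov's inequality, (S.2), and $\mathrm{var}(\bar z)\lesssim(nJ)^{-1}$ give $\mathrm{pr}(\mathcal G_a^c)\lesssim\vartheta$. The events $\mathcal G_a$ are independent. Therefore, at least $K/2$ of them fail with probability $O(\vartheta^{K/2})$.

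*Step 4: Removing the coupling.* Put $\varpi=\tau^2/(m^{1+2\alpha}\gamma^4)$. It remains to show that, outside an event of probability $O(\varpi)$, every $a$ for which $\mathcal G_a$ holds satisfies
$$T_a=\bar T_a,\qquad|\bar T_a-T_a^*|\le\mu^2/40.\tag{S.10}$$

By construction, $N^2\lesssim J\gamma^{-2}$. By (S.6), the event $\max_I|V_I-V_I^*|>c_0/2$ has probability $O(m^{-2\alpha}N^2/n)=O(\varpi)$. This gives the equality in (S.10).

Write $D^{(a)}=\bar X^{(a)}-X^{*(a)}$. If $q\le Q$, then
$$|\bar T_a-T_a^*|\le\tau(|D^{(2a-1)}|+|D^{(2a)}|).$$
Lemmas 1 and 2 give $\|D^{(a)}\|\lesssim n^{-1/2-\alpha}$, and Chebyshev's inequality finishes this case.

Let $q=Q+1$. Define
$$\xi_j=J^{-1/2}\sum_I|V_I-V_I^*|,\qquad v_j=n^{-1/2}+\sum_{a=1}^{2K}\min(\tau,|Z_j^{(a)}|),\qquad S=\sum_j\xi_jv_j,$$
where the first sum is over the even cells of group $j$. Then
$$\|\xi_j\|\lesssim m^{-\alpha}n^{-1/2},\qquad\|v_j\|\lesssim n^{-1/2},\qquad v_j\lesssim\tau.$$
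For every copy, the Lipschitz property of $\Theta_I$ and (S.9) give
$$|D_j|\lesssim\xi_j+J^{-1}\sum_{j'}\xi_{j'},\qquad|(\mathcal CX^*)_j|\le|\bar f_j|+|R_j|+\min(\tau,|Z_j|)+C\bar z.$$
On $\mathcal G_a$, we have $\bar z\lesssim n^{-1/2}+\tau J^{-1/2}$. Expanding the inner product group by group, with $|\xi|^2=\sum_j\xi_j^2$, yields
$$|\bar T_a-T_a^*|\lesssim|\xi|^2+(\mu+\tau)|\xi|+S.$$
Thus, (S.10) holds if $|\xi|\le c\gamma^2/\tau$ and $S\le c\gamma^2$.

The first condition fails with probability $O(\varpi)$, because $E|\xi|^2\lesssim m^{-1-2\alpha}$. For the second, $ES\lesssim m^{-1-\alpha}$, so that $ES\le c\gamma^2/2$ by the assumption of the theorem. By Chebyshev's inequality, it now suffices to prove that
$$\mathrm{var}(S)\lesssim\tau^2m^{-1-2\alpha}.\tag{S.11}$$

Let $\mathcal E_0=(\epsilon_l)_{l\le0}$. For $1\le b\le J$, let $\mathcal E_b$ consist of the original innovations with times in group $b$ and the fresh sequences attached to that group. These blocks are independent. The variable $v_j$ and the starred statistics of group $j$ are functions of $\mathcal E_j$ alone.

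Resampling $\mathcal E_b$ leaves the terms of $S$ with $j<b$ unchanged. It changes the term with $j=b$ by $O(\tau m^{-\alpha}n^{-1/2})$ in $L^2$.

The sum over $j>b$ involves $\mathcal E_b$ only through its original innovations, which enter the unstarred $V_I$. They do so at lags of at least $g$, since each group begins with an odd piece. Resampling one such innovation $\epsilon_l$ therefore changes this sum in $L^2$ by at most
$$C\tau J^{1/2}n^{-1}\sum_{i=1}^n\delta_{i-l}(W)1(i-l\ge g).$$
Apply (S.1) first across the blocks, and then within each block to the sum over $j>b$. Young's inequality gives
$$\mathrm{var}(S)\lesssim J\tau^2m^{-2\alpha}n^{-1}+\tau^2Jn^{-2}\cdot n\Delta_g(W)^2,$$
which is (S.11). ∎

### S4. Proof of Theorem 2

Fix $k$, $q$, and the design, and again drop the subscript $q$. We construct errors that have exactly the law of white noise plus a random signal. Gaussian mixtures are a standard tool for lower bounds (Ingster and Suslina (2003)), and the confounding of a signal with an unknown covariance underlies the results of Marteau and Sapatinas (2017) and Liu, Gao and Samworth (2021). Here the confounding is switched on at random times, and it is represented causally so that its dependence measures can be bounded.

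*Step 1: The error process.* Take an integer $L$, a vector $v=(v_0,\dots,v_{L-1})^\top$, and $\nu\le1/L$. Let $I_L+\Omega$ be the lower triangular Cholesky factor of $I_L+vv^\top$. Since
$$\mathrm{tr}\,\Omega\ge\log\det(I_L+\Omega)=\tfrac12\log(1+|v|^2),$$
we have
$$|\Omega|^2=|v|^2-2\,\mathrm{tr}\,\Omega\le|v|^2-\log(1+|v|^2)\le\min(|v|^2,|v|^4).\tag{S.12}$$
This is a Gaussian case of the transportation bound of Talagrand (1996).

Enlarge the innovations by independent variables $b_i\sim\mathrm{Bernoulli}(\nu)$ and $\eta_i\sim N(0,I_r/r)$, the latter placed in the first $r$ coordinates of $\mathbb R^d$. Set
$$\chi_j=b_j\prod_{l=1}^{L-1}(1-b_{j-l}),\qquad\zeta_i=\eta_i+\sum_{j=i-L+1}^i\chi_j\sum_{l=0}^{i-j}\Omega_{i-j,l}\,\eta_{j+l}.$$
The process $\zeta$ is stationary, causal, and centered. The windows $[j,j+L)$ with $\chi_j=1$ are disjoint, and $\nu/e\le\mathrm{pr}(\chi_j=1)\le\nu$. Conditioning on $(b_j)$ shows that
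$$(\zeta_i)_i\overset{d}{=}\Big(\eta_i+\sum_{j=i-L+1}^i\chi_jv_{i-j}\eta_j'\Big)_i,\tag{S.13}$$
where $(\eta_j')$ is an independent copy of $(\eta_j)$.

We next bound the dependence measures of $\zeta-\eta$. At most one window covers $i$. Hence the squared $L^2$ changes caused by resampling each $\eta_l$ in turn sum to at most $2\nu|\Omega|^2$.

Resampling one $b_l$ alters at most two terms of the sum over $j$. For fixed $j$, the probabilities that $\chi_j$ changes sum over $l$ to at most $2\nu+2L\nu^2\le4\nu$. The squared changes caused by the $b_l$ therefore sum to at most $8\nu|\Omega|^2$.

Only lags below $2L$ occur, so $\Delta_0(\zeta-\eta)^2\le40\nu L|\Omega|^2$. Consequently, if
$$40\nu L\min(|v|^2,|v|^4)\le(1+2L)^{-2\alpha},\tag{S.14}$$
then $\Delta_g(\zeta)\le3(1+g)^{-\alpha}$ for all $g$, and $\|\zeta_i\|\le3$.

Put $\sigma=(3p^{1/2}+6)^{-1}$ and $e_i=\sigma x_{ik}\zeta_i$. Under (S.14), the independence of $\zeta$ and the design gives
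$$\delta_l(u)\le\sigma\{3\delta_l(xx^\top)+(p^{1/2}+1)C_0\delta_l(\zeta)\}.$$
By isotropy in $\mathbb R^r$, the same bound multiplied by $r^{-1/2}$ holds for $\delta_l(ua)$ when $|a|=1$. Thus, (S.14) implies (C2) and (C3). The errors $\sigma x_{ik}\eta_i$ always satisfy these conditions.

*Step 2: Reduction.* Let $P_\zeta$ and $P_\eta$ be the laws of the data when $B=0$ and the errors are $\sigma x_{ik}\zeta_i$ and $\sigma x_{ik}\eta_i$, respectively.

Let $\mathcal W$ be an event, determined by $(b_j,\eta_j')_j$, on which the sum in (S.13) equals $f(t_i)$ for $1\le i\le n$. We require that $\beta_k=\sigma f$, with all other rows zero, have label $q$ and satisfy (C1) and (3.2). By (S.13), a rule with maximal error probability $R$ satisfies
$$P_\zeta(\hat\ell_k=q)\ge\mathrm{pr}(\mathcal W)(1-R).$$
The label $q$ is wrong when $B=0$. Therefore,
$$R\ge\tfrac12\mathrm{pr}(\mathcal W)\ \text{ under (S.14)},\qquad R\ge\tfrac12\{\mathrm{pr}(\mathcal W)-\mathrm{TV}(P_\zeta,P_\eta)\}\ \text{ always}.\tag{S.15}$$

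At most $n/L+2$ windows meet the sample. Given $(b_j)$, each contributes at most $r\{|v|^2-\log(1+|v|^2)\}/2$ to the Kullback–Leibler divergence. Convexity and Pinsker's inequality give
$$\mathrm{TV}(P_\zeta,P_\eta)^2\lesssim r(n/L+2)|v|^4.\tag{S.16}$$

*Step 3: Three choices of signal.* Note that $\mathrm{pr}(1/2\le|\eta_j'|\le2)$ is bounded below uniformly in $r$. In what follows, $A_1$ is a large constant, and $A_2$ is a large constant chosen after $A_1$.

(a) For $q\le Q$, take $L=2n$ and $v_l=A_1\gamma(l/n)^q$. Let $\mathcal W$ be the event that $\chi_j=1$ and $|\eta_j'|\ge1/2$ for some $j\in(-n,0]$. On this event, $f(t)=A_1\gamma(t-j/n)^q\eta_j'$ has the required properties. We have $\mathrm{pr}(\mathcal W)\gtrsim n\nu$ and $|v|^2\lesssim n\gamma^2$.

For $q=Q+1$, take $L=\lceil A_2m\rceil$. In both applications below, $m\ge1$ and $L\le n/2$, provided that $n$ is large and $c_*$ is small. Fix a nonzero $C^\infty$ function $\kappa$ on $\mathbb R$ supported in $[0,1]$, and set
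$$v_l=a\kappa(l/L),\qquad f(t)=a\sum_j\chi_j\kappa\{(nt-j)/L\}\eta_j'.$$
Call $j$ useful if $0\le j\le n-L$, $\chi_j=1$, and $1/2\le|\eta_j'|\le2$. Since $\kappa$ is not a polynomial on $[0,1]$, each useful $j$ contributes at least $ca^2L/n$ to $|\Pi_{Q+1}f|^2$.

(b) Take $\nu\le1/n$ and $a=A_1\gamma(n/L)^{1/2}$. Let $\mathcal W$ be the event that exactly one $j\in(-2L,n]$ has $b_j=1$, and that this $j$ is useful. On this event, $\sigma|\Pi_{Q+1}f|\ge\gamma$ and $\int|f^{(s)}|^2\le CA_1^2A_2^{-2s}\le C_0^2$. Again, $\mathrm{pr}(\mathcal W)\gtrsim n\nu$ and $|v|^2\lesssim n\gamma^2$.

(c) Take $\nu=1/L$ and $a=A_1\gamma$. The number of useful indices is at most $n/L$ and has expectation at least $cn/L$. It is therefore at least $cn/(2L)$ with probability at least $c/2$, and then $\sigma|\Pi_{Q+1}f|\ge\gamma$. Moreover, $E\int|f^{(s)}|^2\le CA_1^2A_2^{-2s}$, so (C1) fails with probability at most $c/4$. This gives an event $\mathcal W$ with $\mathrm{pr}(\mathcal W)\ge c/4$, and $|v|^2\lesssim m\gamma^2$.

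*Step 4: Conclusion.* For (i), monotonicity allows us to take $\gamma=c_*\rho$. Use (a) or (c) with $\nu=1/L$, so that $\mathrm{pr}(\mathcal W)\gtrsim1$ and $|v|^2\lesssim m\gamma^2$. By the definition of $\rho$, either
$$m^{1+\alpha}\gamma^2\le(2c_*)^2\qquad\text{or}\qquad nmr\gamma^4\le(2c_*)^4.$$
For small $c_*$, the first alternative implies (S.14), and the second makes the bound (S.16) as small as required. In both cases, (S.15) gives (i).

For (ii), the assumption $\gamma\ge\rho$ implies $m^{1+\alpha}\gamma^2\ge1$, and hence $\pi_q\le2$. Use (a) or (b) with $\nu=c\pi_q/n$. Since
$$\frac{\pi_q}n\,m\min(n\gamma^2,n^2\gamma^4)\le2m^{-2\alpha},$$
condition (S.14) holds for small $c$. Then (S.15) gives $R\gtrsim n\nu\gtrsim\pi_q$. ∎

### S5. Proof of Theorem 3

The lower bounds follow from Theorem 2. For the upper bounds, put $\lambda_q=\gamma_q/\rho_q\ge1$. The definitions give
$$m_q^{1+\alpha}\gamma_q^2\ge\lambda_q^2,\qquad nm_qr\gamma_q^4\ge\lambda_q^4.\tag{S.17}$$
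In particular, the condition of Theorem 1 holds for large $n$. They also give
$$\frac{N_q^2}n\lesssim(n^{s+1}\rho_q^2)^{-1/(s+3)}\quad(q\le Q),\qquad\frac{N_{Q+1}^2}n\lesssim(n^s\rho_{Q+1}^2)^{-1/s}.$$
By (C5), both bounds are $O(n^{-c})$ for some $c>0$. To see this, use the second term of $\rho_q$ if $\alpha<s$, noting that $s\le2s-1$, and the first term otherwise. Thus,
$$\vartheta_q\lesssim(n\tau_q^2)^{-1/2}+\lambda_q^{-1}+n^{-c}.$$

In (i), we have $\tau_q^2=\gamma_q^2+\lambda_q/n$, so $\vartheta_q\to0$. By (S.17), the first term in Theorem 1 is at most $\lambda_q^{-2}+\lambda_q^{-3}$. The labels are therefore uniformly consistent.

For the estimator, take $N=\lceil n^{1/(2s+1)}\rceil$. By (S.2), all $|V_I|$ are at most $c_0$ with probability $1-O(N^2/n)$. On this event,
$$|\tilde\beta_k-\beta_k|^2\lesssim N^{-1}\sum_I(|U_I|^2+\omega_I^2)=O_p(N/n+N^{-2s}).$$
If $\ell_k\le Q$, Lemma 2 with $\mathcal A=\sum_{q\le\ell_k}\Pi_q$ gives the error $O_p(n^{-1/2}+N^{-s-1})=O_p(n^{-1/2})$.

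In (ii), we have $\tau_q^2=\gamma_q^2+n^{\eta-1}$, so the first term in Theorem 1 is at most $n^\eta\pi_q$. Also, $\vartheta_q$ decays as a power of $n$ whose exponent does not depend on $K$. Since $\pi_q\ge n^{-1-2\alpha}$, a large fixed $K$ gives $\vartheta_q^{K/2}=o(\pi_q)$. As $\eta>0$ is arbitrary, (ii) follows.

In (iii), $n\gamma_q^2$ is at least a positive power of $n$. For bounded $r$, this holds because $\rho_q\gtrsim n^{-1/2}$. The preceding argument then applies with $\tau_q=\gamma_q$, and $\pi_q\asymp m_q^{-1-2\alpha}\gamma_q^{-2}$. ∎

### S6. Proof of Corollary 1

Consider first the sample $x_i^\circ=G(t_i,\mathcal F_i)$, $e_i^\circ=H(t_i,\mathcal F_i)$. The assumptions imply that $G$ is uniformly bounded in $L^4$, so Hölder's inequality gives $\Delta_0(x^\circ x^{\circ\top})=O(1)$. Also, $E(GH^\top)$ is uniformly $O(1/n)$ at the points $i/n$, and hence vanishes by continuity.

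This sample therefore satisfies (C1)–(C5) with $s=3$, $\alpha=0$, $r=1$, and some $C_0$. By Sections S3 and S5, it satisfies (S.4) and $\max_I|V_I^\circ|\le c_0/2$ with probability tending to one, and its estimators have the stated rates.

Define $V_I$ for the observed sample using the same matrices $M_i$. The Cauchy–Schwarz inequality gives $E|V_I-V_I^\circ|=O(1/n)$ uniformly in $I$. Thus, $\max_I|V_I|\le c_0$ with probability tending to one.

Since $\Theta_I$ is Lipschitz, each $X^{(a)}$ differs from its counterpart by $O_p(J^{1/2}/n)$, which is $o_p(\gamma^2)$ by (S.17). The clipped copies have norm at most $|\bar f|+O_p(1)$, so $T_1$ changes by $o_p(\mu^2)$. Under (S.4), the distance from $T_1$ to $\gamma^2/2$ is at least $c\mu^2$. The decisions are therefore unchanged with probability tending to one. Finally, the fit used for estimation changes by $O_p(N^{1/2}/n)=o_p(n^{-1/2})$. ∎
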